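# Formally Bounding the Label-Noise Tolerance of Time-Series Anomaly Detection Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators rarely know the exact time step at which an anomaly begins or ends. Wagner et al. proposed nine properties for evaluating time-series anomaly detection and a metric, LARM, that satisfies them all, assuming correct labels. We determine how far this assumption can be relaxed. First, we classify all 512 subsets of the properties: a metric that is stable under one-step boundary errors satisfies at most six of them. Second, we show that statistical correction helps only logarithmically. Suppose the boundaries of $a$ anomalies carry Gaussian noise of known, large standard deviation $\sigma$. Over all normalized metrics with the nine properties and all estimators, the smallest worst-case error in the true score is $(2+o(1))\log\sigma/\log a$ when $\log\sigma\ll\log a\le\sigma^{o(1)}$. A fixed error $\varepsilon$ requires $\sigma^{2/\varepsilon-O(1)}$ anomalies, however long they are. A new metric, LogARM, attains the optimal rate, while the error for LARM stays bounded away from zero.

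## 1 Introduction

Time-series anomaly detection (TSAD) is used to supervise plants, servers, and patients, and detectors are chosen by their scores on labeled benchmarks. Wagner et al. (2026) put these scores on a formal basis. They stated nine properties that a metric should have, showed that none of 37 existing metrics has all of them, and constructed LARM, which does. A second metric, ALARM, targets a list of advanced properties.

However, their framework assumes correct labels, and they note that their own experiments may violate this assumption. Their metrics have many free parameters, so one may hope that some other metric with the same properties tolerates imprecise boundaries. We show that none does, and we quantify what can still be recovered.

Our contributions are the following:

- **A complete classification** of the subsets of the nine properties that are compatible with one-step label errors (Theorem 5.1).
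- **A lower bound for every metric** with the nine properties and every way of correcting for label noise (Theorem 6.1). Its order persists without the strict trust property, and for ALARM (Theorem 6.4).
- **A matching metric**, LogARM, which satisfies all nine properties and attains the lower bound, including its leading constant (Theorem 6.2).

## 2 What can one time step change?

Consider three labelings of one anomaly and two predictions:

$$
\begin{aligned}
g&=000\,111\,111\,000, & p&=000\,111\,111\,000,\\
g'&=000\,011\,111\,000, & q&=000\,010\,000\,000,\\
g''&=000\,001\,111\,000.
\end{aligned}
$$

Under $g$, the prediction $p$ is perfect. Under $g'$, it has one false positive, and the trust property of Wagner et al. ranks it below $q$. Under $g''$, the prediction $q$ detects nothing. So one of the two label shifts changes a score by more than half the gap between a perfect and a useless prediction. Making the anomaly longer does not help.

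This example does not settle the matter. A benchmark contains many anomalies, their label errors might average out, and a known noise distribution might be inverted. Moreover, the properties only constrain the order of scores. A metric may combine anomalies in any nonlinear way and may be designed for easy estimation.

**This leads to our main question.** If both the metric and the correction are chosen optimally, how accurately can the true score be recovered from noisy labels?

## 3 Related Work

**Properties of metrics.** The closest work is Wagner et al. (2026), whose definitions we use as given in their arXiv version. Gösgens et al. (2021) prove that monotonicity, a distance property, and a constant baseline are incompatible for classification measures. Their theorem does not involve time or label noise.

**Tolerant metrics.** Several metrics reward predictions near a labeled anomaly (Scharwächter and Müller, 2020; Huet et al., 2022; Paparrizos et al., 2022). Sylligardos et al. (2026) adapt the tolerance to each anomaly. Robustness has been compared through examples and experiments (Sørbø and Ruocco, 2024; Boniol et al., 2025). We know of no earlier lower bound that covers all metrics with given properties.

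**Noisy labels.** Natarajan et al. (2013) correct losses for randomly flipped class labels. Adams and Marlin (2017, 2018) learn detectors from imprecise time stamps. We study evaluation under the latter kind of noise.

**Deconvolution.** Logarithmic rates under Gaussian noise are classical for fixed targets such as a density (Carroll and Hall, 1988; Fan, 1991). We borrow the moment-matching method (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2020) and a polynomial bound in the style of Ehlich and Zeller (1964). In our problem the target is chosen by the designer, who could give any one hard pair of distributions nearly the same score. We therefore build a chain of hard pairs, linked by the properties.

## 4 Formalizing Label Noise

### 4.1 Formal Problem Setting

A metric assigns a real number $m(g,p)$ to a nonconstant ground truth $g\in\{0,1\}^n$ and a prediction $p\in\{0,1\}^n$. We sometimes identify a sequence with its set of ones. The *windows* of $g$ are its maximal constant intervals. Anomalies form the set $I_1(g)$ and normal windows the set $I_0(g)$. The shortest window has length $w(g)$.

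For a window $W$, the restriction $p_W$ has $|p_W|$ ones and $k(p_W)$ *alarms*, that is, maximal runs of ones.

A *boundary* of a sequence is a step $b$ at which its value differs from that at $b+1$. If two sequences have the same length, first value, and number of boundaries, let $\Delta$ be the largest distance between corresponding boundaries. Otherwise let $\Delta=\infty$. Logarithms are natural.

### 4.2 The Nine Properties

Let $A\in I_1(g)$ and $N\in I_0(g)$ be arbitrary. In each property, $p$ and $q$ agree outside the windows mentioned. The conclusion is $m(g,p)>m(g,q)$, except in Prop. 5, where it is equality.

1. **Detection.** $q_A=0$ and $p_A\ne0$.
2. **Redundant alarms.** $p_A\neq0$, $q_A$ arises by adding ones after the last one of $p_A$, and $k(q_A)=k(p_A)+1$.
3. **False positives.** $q_N$ arises by adding a single one to $p_N$, and $k(p_N)=k(q_N)$.
4. **False alarms.** $k(p_N)<k(q_N)$.
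5. **Permutation.** $|p_N|=|q_N|$ and $k(p_N)=k(q_N)$.
6. **Trust.** $k(p_A)=k(q_A)$, $|p_N|=0$, and $|q_N|=1$.
7. **True positives.** $p_A$ arises by adding a single one to $q_A$, and $k(p_A)\le k(q_A)$.
8. **Alarm timing.** $|p_A|=|q_A|$, $k(p_A)=k(q_A)$, and the first one of $p_A$ precedes that of $q_A$.
9. **Early bias.** $p_A$ arises by moving a single one of $q_A$ to an earlier step, and $k(p_A)\le k(q_A)$.

We call a metric *admissible* if it has all nine properties. Wagner et al. prove that LARM is admissible. We use the instance

$$
\mathrm{LARM}(g,p)=\frac1{|I_1(g)|}\sum_{A:\,p_A\ne0}\frac{1+\sum_{i\in A}p(i)2^{-i}}{2^{k(p_A)}}-\sum_N\Big(2k(p_N)+\frac{|p_N|}{|p_N|+1}\Big).
$$

It is maximized at $p=g$, so the quantity

$$
\tau(g,p)=1-\exp\big(\mathrm{LARM}(g,p)-\mathrm{LARM}(g,g)\big)
$$

lies in $[0,1)$. We use $\tau$ to break ties.

### 4.3 Assumptions

Any bounded metric looks stable after multiplication by a small number, so we must fix a scale.

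**Assumption 1 (Normalization).** *We have $m(g,g)=1$, and $m(g,p)\le0$ whenever $p$ has no true positive or no true negative.*

By Props. 1, 4, and 7, an admissible metric has $g$ as its unique best prediction. It can therefore be normalized by an increasing affine map for each $g$, which changes no ranking. The *sensitivity* of $m$ is

$$
\operatorname{sens}_\ell(m)=\sup\big\{|m(g,p)-m(g',p)| : \Delta(g,g')\le1,\ w(g),w(g')\ge\ell\big\}.
$$

For the statistical results, we replace the assumption of correct labels by the following.

**Assumption 2 (Noisy boundaries).** *The true $g$ has $a$ anomalies, begins and ends with a normal window, and satisfies $w(g)\ge\ell$. In place of its boundaries $b_1<\dots<b_{2a}$, we observe $\tilde b_j=b_j+\operatorname{round}(\sigma Z_j)$, where the $Z_j$ are independent standard Gaussians.*

An *estimator* $\hat m$ is any possibly randomized function of $p$ and $\tilde b$. It may depend on $m$, $a$, $\sigma$, and $\ell$. The *risk* of a metric is

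$$
R(m)=\inf_{\hat m}\ \sup_{g,p}\ \mathbb E\,|\hat m-m(g,p)|,
$$

where $g$ ranges over the ground truths of all lengths allowed by Assumption 2.

## 5 Where the properties fail

We first determine which properties survive the smallest possible label error. The proofs for this section are in Appendix A.

**Theorem 5.1.** *Let $S$ be a subset of the nine properties.*

1. *If $S\subseteq\{1,3,5,7,8,9\}$ or $S\subseteq\{1,2,7\}$, then some normalized metric satisfying $S$ has $\operatorname{sens}_\ell\le5/\ell$ for all $\ell$.*
2. *Otherwise, every normalized metric satisfying $S$ has $\operatorname{sens}_\ell\ge1/5$ for all $\ell$.*

*No normalized metric has $\operatorname{sens}_\ell<1/\ell$.*

| Properties | $\{4\}$ | $\{6\}$ | $\{2,5\}$ | $\{2,8\}$ | $\{2,9\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| Sensitivity at least | $1$ | $1/2$ | $1/4$ | $1/4$ | $1/4$ | $1/5$ |

*Table 1: The minimal sets of properties that prevent the sensitivity from vanishing.*

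Thus a stable metric has at most six of the properties, and exactly one set of six is possible. The three excluded properties are those that penalize an extra alarm regardless of duration. This fits the survey of Wagner et al., in which no existing metric has Prop. 2 or Prop. 4.

The instability also affects rankings.

**Proposition 5.2.** *Let $m$ be normalized and satisfy Props. 3 and 6. For every $\ell$, there are predictions $p,q$ and ground truths $g,g'$ with $\Delta(g,g')\le2$ and $w(g),w(g')\ge\ell$ such that*

$$
m(g,p)-m(g,q)\ge\tfrac12\qquad\text{and}\qquad m(g',q)-m(g',p)\ge\tfrac12 .
$$

## 6 Towards Evaluation with Noisy Labels

For the stable metrics constructed in Theorem 5.1, scoring against the noisy labels gives a risk that tends to zero as $\ell\to\infty$, for any fixed $a$ and $\sigma$. Admissible metrics behave differently.

Asymptotic statements below refer to $\sigma\to\infty$ with $\log a\le\sigma^{o(1)}$. The $o(1)$ terms depend on neither $m$ nor $\ell$. We write

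$$
\alpha=\frac{\log a}{2\log\sigma}.
$$

**Theorem 6.1.** *Every normalized metric with Props. 5, 6, and 7 satisfies*

$$
R(m)\ge\frac{1-o(1)}{\alpha+8}.
$$

The proof, in Appendix B, alternates two steps. The trust property lets us exchange an alarm that starts one step early for one that starts up to $\sigma$ steps late, without lowering the score. Under label noise, each such late alarm conceals almost $\sigma^2$ new early ones. Starting from about $\sqrt a$ early alarms, we reach all $a$ anomalies in about $\alpha/2$ rounds. The score must fall from one to zero along the way, but it can fall by only twice the risk per round.

The best metric should therefore spread its range evenly over these rounds, which suggests a logarithmic scale. Let $c(g,p)$ be the number of windows $W$ of $g$ with $p_W\ne g_W$. For a general ground truth, put $a=\min\{|I_0(g)|,|I_1(g)|\}$, which agrees with Assumption 2.

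**Theorem 6.2.** *The metric*

$$
\mathrm{LogARM}(g,p)=1-\frac{\log\big(1+c(g,p)/\sqrt a\big)}{\log(1+\sqrt a)}-\frac{\tau(g,p)}n
$$

*is normalized and admissible. For all $\sigma\ge3$, $a\ge3$, and $\ell\ge10\sigma\sqrt{\log a}$,*

$$
R(\mathrm{LogARM})\le\frac{2\log(40\sigma)}{\log a}.
$$

The metric does not depend on $\sigma$. Its estimator and the proof are in Appendix C. Combining the two theorems answers our main question.

**Corollary 6.3.** *Let $\ell\ge10\sigma\sqrt{\log a}$. If $\alpha\to\infty$, then the infimum of $R(m)$ over all normalized admissible metrics is*

$$
(2+o(1))\,\frac{\log\sigma}{\log a}.
$$

*For fixed $\varepsilon\in(0,1)$, the fewest anomalies with which such a metric can have risk at most $\varepsilon$ lies between $\sigma^{2/\varepsilon-16-o(1)}$ and $\lceil(40\sigma)^{2/\varepsilon}\rceil$.*

In contrast, LARM divided by its maximum has risk at least $1/4-o(1)$ throughout this range of $a$ (Remark B.3).

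Wagner et al. regard Prop. 6 as strict and replace it in their advanced list. Dropping it can improve only the constant.

**Theorem 6.4.** *Every normalized metric with Props. 1, 2, 4, 5, and 7 satisfies*

$$
R(m)\ge\frac{1-o(1)}{24\alpha+18}.
$$

*The same bound holds for $\mathrm{ALARM}(g,p)/\mathrm{ALARM}(g,g)$.*

The proof uses only five comparisons, all of which appear in both the simple and the advanced list.

## 7 Conclusion

Correct labels are essential to the framework of Wagner et al. Stability under one-step errors costs three of the nine properties. Keeping all nine, the best recoverable accuracy improves only logarithmically with the number of anomalies, and LogARM attains this rate.

Our lower bounds are worst-case statements. The statistical ones are asymptotic in $\sigma$ and do not cover $a\to\infty$ with $\sigma$ fixed. Our constructions meet several properties only through tie-breaking, and their purpose is to show that the bounds are tight.

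## Appendix A: One-Step Label Errors

A metric satisfies a property *weakly* if it does so with $\ge$ in place of $>$. The equality in Prop. 5 is kept.

**Lemma A.1.** *If $m_0$ is normalized and weakly satisfies $S$, then $m_0-\tau/n$ is normalized and satisfies $S$. Its sensitivity is at most $\operatorname{sens}_\ell(m_0)+1/\ell$.*

*Proof.* For each $g$, the function $-\tau$ is a strictly increasing transform of LARM, so it is admissible. Also $\tau(g,g)=0$ and $0\le\tau/n<1/n$, and $n\ge\ell$ in the definition of sensitivity. ∎

### A.1 Proof of Theorem 5.1

**Props. 1, 3, 5, 7, 8, 9.** Let $m_0$ be point-wise recall minus the false positive rate (Youden, 1950). It is normalized. It satisfies Props. 1, 3, and 7, and it gives equal scores in Props. 5, 8, and 9.

Let $G,G'$ be the anomalous sets of two ground truths in the definition of $\operatorname{sens}_\ell$, with $|G|\ge|G'|$. Recall changes by at most the total variation distance between the uniform distributions on $G$ and $G'$, which is $|G\setminus G'|/|G|$. This is at most $2/\ell$, since each window loses at most two steps. The same argument applies to the false positive rate. Lemma A.1 gives the bound $5/\ell$.

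**Props. 1, 2, 7.** Let

$$
m_0(g,p)=\max\{0,\,1-2\Delta(g,p)/w(g)\}.
$$

If $m_0(g,q)>0$, then each window of $g$ meets the corresponding maximal constant interval of $q$, and no other such interval of the same value. In particular, $q$ has true positives and true negatives, and $k(q_A)=1$ for every anomaly $A$. Hence $m_0$ is normalized, and $m_0(g,q)=0\le m_0(g,p)$ in Props. 1 and 2.

In Prop. 7 we may assume $m_0(g,q)>0$. The added one then extends the only alarm in $A$. The neighboring interval of zeros survives because it meets a normal window. So one boundary moves towards its counterpart, and $\Delta$ does not increase.

A one-step label error changes $\Delta$ by at most one and $w$ by at most two. If $2\Delta/w\le1$, the new values satisfy

$$
\frac{2\Delta'}{w'}-\frac{2\Delta}{w}\le\frac2{w'}+\frac{2\Delta}{w}\cdot\frac{w-w'}{w'}\le\frac4\ell .
$$

By symmetry, $\operatorname{sens}_\ell(m_0)\le4/\ell$, and Lemma A.1 applies.

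**All other sets.** Every other $S$ contains a set from Table 1. We start from a pair $(g,g)$ and use two operations. A *move* shifts each boundary of the ground truth by at most one step. The other operation replaces the prediction by one that $S$ ranks at least as high. If we reach a prediction with no true positive or no true negative after $j$ moves, then $1-j\operatorname{sens}_\ell\le0$.

*Prop. 4.* Start from $g=p=1^{\ell+1}0^{\ell}1^{\ell+1}$. One move widens the normal window on both sides, so that it contains two alarms. Prop. 4 replaces $p$ by the all-ones prediction.

In the remaining cases, both the anomaly and the prediction start as $[s,e]$, and all three windows have length at least $\ell+5$.

*Prop. 6.* Move the onset to $s+1$, replace the prediction by $\{s+1\}$, and move the onset to $s+2$. This takes two moves.

For the sets containing Prop. 2, we reach a prediction consisting of the onset, a one-step gap, and a second alarm inside the anomaly. Prop. 2 deletes the second alarm. One further move then leaves no true positive.

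*Props. 2 and 5.* Move the onset to $s+1$. Prop. 5 gives $\{s-1\}\cup[s+1,e]$. Move the onset to $s-1$. The total is four moves.

*Props. 2 and 3.* Move the onset to $s+2$. Prop. 3 gives $\{s\}\cup[s+2,e]$. Move the onset back to $s$. The total is five moves.

*Props. 2 and 8, or 2 and 9.* Move the anomaly to $[s-1,e-1]$. Either property lets us transfer the one at $e-1$ to $s-1$, giving $[s-1,e-2]\cup\{e\}$. Two moves change the anomaly to $[s-3,e]$. Either property now lets us transfer the one at $e$ to $s-3$. The total is four moves.

**The bound $1/\ell$.** An anomaly of length $\ell$ between long normal windows can be shifted off its perfect prediction in $\ell$ moves. ∎

### A.2 Proof of Proposition 5.2

For $i\in\{0,1,2\}$, let $g_i$ have the single anomaly $[s+i,e+i]$, with all windows of length at least $\ell+3$. Let $\psi_i$ be the lowest score under $g_i$ of a prediction consisting of one step inside the anomaly. Choose $i<j$ such that $\psi_i,\psi_j$ are both at least $1/2$ or both less than $1/2$. Set $g=g_i$ and $g'=g_j$.

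In the first case, take $p=\{s+i\}$ and $q=\{e+j\}$. Then $m(g,p),m(g',q)\ge1/2$, while $m(g,q),m(g',p)\le0$.

In the second case, take $p=g$ and $q=g'$. Each scores one under its own labeling. Under the other labeling, it overshoots the anomaly on one side by one or two steps. Prop. 3 shortens the overshoot to one step, and Prop. 6 then shows that its score is less than $1/2$. ∎

## Appendix B: Statistical Lower Bounds

From Assumption 1, this appendix uses only $m(g,g)=1$ and $m(g,0)\le0$. Fix an estimator with worst-case expected error $\varepsilon$. Put

$$
d=\lceil4\log(a\sigma)\rceil,\qquad \rho=\frac{4d^2}{\sigma}=\sigma^{-1+o(1)},\qquad T=\lfloor\sigma\rfloor-1.
$$

We take $\sigma$ large enough that $d\ge6$ and $\rho\le1/4$.

### B.1 Concealing a Shift

Let $\delta_t$ be the point mass at $t$. For finite measures, $\equiv$ means that the moments of orders $0,\dots,d$ agree.

**Lemma B.1.** *Each of the following relations holds for some probability measures $u,v$ on $\{0,\dots,T\}$:*

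$$
\delta_t+\rho u\equiv\delta_{t'}+\rho v\qquad\text{for any given }t,t'\in\{-2,-1,0\},\tag{1}
$$

$$
2\delta_0+\rho^2u\equiv\delta_{-1}+\delta_1+\rho^2v.\tag{2}
$$

*Proof.* Markov's polynomial inequality states that $\max_I|P'|\le2d^2|I|^{-1}\max_I|P|$ for every interval $I$ and every polynomial $P$ of degree at most $d$.

Suppose $|P|\le1$ on $\{0,\dots,T\}$. Let $I=[-2,T]$, which has length greater than $\sigma$, and let $M=\max_I|P|$. Then $|P'|\le\rho M/2$ on $I$. Every point of $I$ is within distance two of the grid, so $M\le1+\rho M$ and hence $M\le2$. Thus $|P'|\le\rho$, and a second application gives $|P''|\le\rho^2/2$. In particular,

$$
|P(t')-P(t)|\le2\rho,\qquad|P(-1)-2P(0)+P(1)|\le2\rho^2 .
$$

Since $T\ge d$, these polynomials form a subspace of the functions on the grid. By the Hahn–Banach theorem, each of the two functionals is represented by a signed measure on the grid whose $\ell_1$ norm is at most the stated bound.

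Both functionals vanish on constants. So the positive and negative parts have equal mass, at most $\rho$ or $\rho^2$ respectively. Add the same multiple of $\delta_0$ to both parts to reach this mass exactly, and normalize to obtain $u$ and $v$. ∎

### B.2 Random Instances

Let $H=\lceil2a^2\sigma^3\rceil$. Fix the last step $e_i$ of each anomaly. Draw its onset $s_i$ uniformly and independently from a block of $H$ consecutive steps between $e_{i-1}$ and $e_i$. Choose the blocks, the steps $e_i$, and the two ends of the series more than $\ell+3\sigma$ apart.

The prediction has one piece for each anomaly $[s,e]$. A piece is described by its *type*, which consists of a pattern and an integer delay $t$ with $|t|\le\sigma$:

$$
L_t=[s+t,e],\qquad B_t=\{s+t\},\qquad D_t=\{s+t\}\cup[s+t+2,e].
$$

There is also the empty pattern $\varnothing$, with delay zero. Each piece lies in its anomaly and the preceding normal window. For a distribution $u$ of delays, $L_u$ denotes the corresponding mixture of types, and likewise $B_u$ and $D_u$.

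Given a distribution $\mu$ of types, draw the $a$ types independently of each other and of $g$. Let $\Phi(\mu)$ be the expectation of $m(g,p)$ clipped to $[0,1]$. Then

$$
\Phi(L_0)=1,\qquad\Phi(\varnothing)=0.
$$

Write $\mu\preceq\mu'$ if $\Phi(\mu)\le\Phi(\mu')$. Write $\mu\approx\mu'$ if, for each pattern, the two measures of delays are related by $\equiv$. Let $Q_\mu$ be the law of $(X,\sigma Z-t)$, where $X_t\sim\mu$ and $Z$ is an independent standard Gaussian.

**Lemma B.2.** *For all $\mu,\mu'$,*

$$
|\Phi(\mu)-\Phi(\mu')|\le2\varepsilon+\mathrm{TV}\big(Q_\mu^{\otimes a},Q_{\mu'}^{\otimes a}\big)+\frac1{a\sigma^2}.
$$

*If $\mu\approx\mu'$, the right side is at most $2\varepsilon+2/(a\sigma^2)$.*

*Proof.* Clipping is 1-Lipschitz, so the mean of the clipped estimator is within $\varepsilon$ of $\Phi$ under both distributions. Its two means differ by at most the total variation distance between the observations.

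The observation is a function of the triples $(X_i,\,s_i+t_i,\,\sigma Z_i-t_i)$ and the noisy anomaly ends. The latter are independent of the triples and have a fixed law. Replacing $s_i+t_i$ by an independent uniform point of its block changes the law of a triple by at most $\sigma/H$. Doing so for all anomalies under both distributions costs at most $2a\sigma/H\le1/(a\sigma^2)$. This proves the first claim.

For the second, let $\nu$ be the difference of the delay measures for one pattern, and let $\varphi$ be the density of $N(0,\sigma^2)$. Cauchy–Schwarz gives

$$
\|\nu*\varphi\|_1^2\le\int\frac{(\nu*\varphi)^2}{\varphi}=\iint e^{tt'/\sigma^2}\,d\nu(t)\,d\nu(t')=\sum_{j>d}\frac1{j!}\Big(\int(t/\sigma)^j\,d\nu\Big)^2\le\frac{\|\nu\|_1^2}{d!}.
$$

The norms $\|\nu\|_1$ sum to at most two over the patterns. Since $d!\ge e^d$ for $d\ge6$, we obtain $\mathrm{TV}(Q_\mu,Q_{\mu'})\le e^{-d/2}\le(a\sigma)^{-2}$. The distance between the products is at most $a$ times as large. ∎

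### B.3 Proof of Theorem 6.1

The following replacements of one piece never lower the score, whatever the other pieces are:

- $L_{-1}\to L_t$ and $L_{-1}\to B_t$ for $t\ge0$, by Prop. 6.
- $L_t\to L_0$ and $B_t\to L_0$ for $t\ge0$, by repeated use of Prop. 7.
- $B_t\to B_{t'}$ for $t,t'<0$, by Prop. 5.
- $B_t\to\varnothing$ for $t<0$, by Prop. 6 with $p_A=q_A$.

Applying them independently to the anomalies, one after another, justifies every $\preceq$ below. Define

$$
\beta=\frac{\log a}{2\log(1/\rho)}=(1+o(1))\alpha,\qquad r=\max\Big\{1,\Big\lfloor\frac{\beta+1}2\Big\rfloor\Big\},\qquad x=\frac\rho{1+\rho}.
$$

For $1\le j\le r$, let $x_j=\rho^{2(r-j)}x$ and $\mu_j=(1-x_j)L_0+x_jL_{-1}$. Since $2r+1\ge\beta$, we have $x_1\le\rho^{-2}a^{-1/2}$.

**Starting the chain.** Let $\mu_0=(1-2x_1)L_0+x_1L_{-1}+x_1L_1$. The Gaussian integral from Lemma B.2 gives

$$
\chi^2(Q_{\mu_0}\,\|\,Q_{L_0})=4x_1^2\big(\cosh(\sigma^{-2})-1\big)\le4x_1^2\sigma^{-4}.
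$$

By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the $a$-fold products have total variation distance at most

$$
\sqrt{2a}\,x_1/\sigma^2\le\sqrt2/(16d^4)=o(1).
$$

Since $\mu_0\preceq\mu_1$, it follows that $\Phi(\mu_1)\ge1-2\varepsilon-o(1)$.

**Multiplying early alarms.** Take $u,v$ from (2). For $1\le j<r$, we have $x_j=\rho^2x_{j+1}$ and $x_j+2x_{j+1}\le3\rho<1$. Therefore

$$
\begin{aligned}
\mu_j&\preceq(1-x_j)L_0+x_jL_u\\
&\approx(1-x_j-2x_{j+1})L_0+x_{j+1}(L_{-1}+L_1)+x_jL_v\ \preceq\ \mu_{j+1}.
\end{aligned}
$$

We reach $\mu_r$ with $r-1$ uses of $\approx$.

**Losing most detections.** Now take $u,v$ from (1) with $t=0$ and $t'=-1$. Since $x=\rho(1-x)$,

$$
\begin{aligned}
\mu_r&\preceq(1-x)L_0+xL_u\ \approx\ (1-x)L_{-1}+xL_v\\
&\preceq(1-x)\big[(1-x)B_0+xB_u\big]+xL_0\\
&\approx(1-x)\big[(1-x)B_{-1}+xB_v\big]+xL_0\\
&\preceq(1-z)B_{-1}+zL_0,
\end{aligned}
$$

where $z=1-(1-x)^2\le2\rho$.

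**Losing the remaining detections.** Let $\bar u,\bar v$ be the images of $u,v$ under $t\mapsto-1-t$. They are supported on negative delays, and

$$
\delta_0+\rho\bar v\equiv\delta_{-1}+\rho\bar u.
$$

Split the mass $1-z$ on $B_{-1}$ into two parts. Replace mass $\rho z$ by $B_{\bar v}$, and call the pieces in the other part *spare*. Each piece fails to be spare with probability $z+\rho z\le3\rho$. By Markov's inequality, at least half of all pieces are spare with probability at least $1-6\rho$.

In that event, pair each piece $L_0$ with a different spare piece. Prop. 6 applies to any anomaly together with any normal window. So we may delete the spare piece and replace its partner by $B_0$ without lowering the score. Then delete the unpaired spare pieces.

With a loss of at most $6\rho$ in $\Phi$, we have reached

$$
\begin{aligned}
&zB_0+\rho zB_{\bar v}+(1-z-\rho z)\varnothing\\
&\qquad\approx zB_{-1}+\rho zB_{\bar u}+(1-z-\rho z)\varnothing\ \preceq\ \varnothing .
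\end{aligned}
$$

**Summing the losses.** We applied Lemma B.2 a total of $1+(r-1)+2+1=r+3$ times. Since $r=O(1+\log a)$, all remainder terms sum to $o(1)$. Hence

$$
1\le2(r+3)\varepsilon+o(1)\le(\beta+8)\varepsilon+o(1).\qquad∎
$$

**Remark B.3.** Let $m$ be LARM divided by its maximum. Under $(1-x)B_0+xB_u$, its score is always at least $1/2$. Under $(1-x)B_{-1}+xB_v$, there is a false alarm with probability at least $1-x$, and then the score is negative. The two mixtures are related by $\approx$, so Lemma B.2 gives $R(m)\ge1/4-o(1)$.

### B.4 Proof of Theorem 6.4

We need only that the following replacements never lower the score. Here $X\in\{L,B,D\}$ and $t\ge0$.

| Replacement | Simple property | Advanced property |
|---|---|---|
| $\varnothing\to X_t$ | 1 | detection |
| $X_t\to L_0$ | 7 | true positives |
| $L_{-1}\to D_{-2}$ | 5 | types of alarms, part (i) |
| $D_0\to B_0$ | 2 | redundant alarms |
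| $B_{-1}\to\varnothing$ | 4 | false positives |

For ALARM, they can be checked directly from its formula. The first adds one to the number of detected anomalies and changes an average of terms in $[0,1)$ by less than one. The second and fourth do not decrease that average and change nothing else. The third turns an early alarm of weight $3/2$ into a true false alarm of weight one. The fifth removes a false alarm.

Let $\kappa=3\rho$ and $\eta(x)=(1-x)L_0+x\varnothing$ for $0<x<1$. Put $y=\min\{x/\kappa,\,1-x\}$. Let $u_1,u_2,u_3$ be the measures $u$ in (1) for $(t,t')=(0,-1)$, $(-2,0)$, and $(0,-1)$, respectively.

A round starts by replacing mass $\kappa y\le x$ of $\varnothing$ by $\rho y\,(L_{u_1}+D_{u_2}+B_{u_3})$. We then carry mass $y$ along the chain

$$
L_0\rightsquigarrow L_{-1}\to D_{-2}\rightsquigarrow D_0\to B_0\rightsquigarrow B_{-1}\to\varnothing .
$$

Each $\to$ is a replacement from the table. At the $i$-th $\rightsquigarrow$, we also change $u_i$ to its partner $v_i$ from (1), so the full mixtures before and after are related by $\approx$. Finally, we replace the three auxiliary mixtures, whose delays are nonnegative, by $L_0$.

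The round ends at $\eta(x')$ with $x'=x+(1-\kappa)y$, and $\Phi$ has dropped by at most $6\varepsilon+6/(a\sigma^2)$. We have $x'\ge x$, and either $x'=x/\kappa$ or $1-x'=\kappa(1-x)$. So the odds $x/(1-x)$ grow by a factor of at least $1/\kappa$.

Start with odds $1/(a\sigma)$ and stop once they reach $a\sigma$. By a union bound over the anomalies, $\Phi\ge1-1/\sigma$ at the start and $\Phi\le1/\sigma$ at the end. The number of rounds is at most

$$
\Big\lceil\frac{2\log(a\sigma)}{\log(1/\kappa)}\Big\rceil\le(1+o(1))(4\alpha+3).
$$

Therefore $1-o(1)\le(24\alpha+18)\varepsilon$. ∎

## Appendix C: Proof of Theorem 6.2

**Properties.** By Lemma A.1, it suffices to check normalization and the weak properties without the term $\tau/n$.

In each property other than Props. 5 and 6, only one window changes, and $q$ is wrong on it. Thus $c(g,p)\le c(g,q)$. In Prop. 5, the two counts agree. In Prop. 6, passing from $q$ to $p$ corrects $N$ and can spoil only $A$, so again $c(g,p)\le c(g,q)$.

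Finally, $c(g,g)=0$, and a prediction with no true positive or no true negative has $c\ge a$. This gives normalization.

**The estimator.** Let $h=\lfloor\sigma\rfloor$ and $\theta(t)=\Pr[\,|t+\sigma Z|<h+\tfrac12\,]$. For $1\le j<2a$, consider the window $W_j=(b_j,b_{j+1}]$. Its label is known from the parity of $j$.

Let $Y_j=1$ if $p$ has a maximal constant interval $(f,f']$ with that label such that $|f-\tilde b_j|\le h$ and $|f'-\tilde b_{j+1}|\le h$. Otherwise let $Y_j=0$. Define

$$
Y=\sum_j\big(\theta(0)^2-Y_j\big),\qquad U=1+\frac{\max\{Y,0\}}{\sqrt a},\qquad\hat m=1-\frac{\log(\sigma U)}{\log(1+\sqrt a)}.
$$

**Reduction to one candidate interval.** Define $Y_j'$ and $Y'$ in the same way, but allow only the interval of $p$ that contains the step $\lceil(b_j+b_{j+1})/2\rceil$.

If both boundary errors are at most $\ell/4$, every qualifying interval contains this step, because $h\le\ell/10$ and $\ell\ge30$. In that case $Y_j=Y_j'$. A boundary error exceeds $\ell/4$ with probability at most $\Pr[\,|Z|>2\sqrt{\log a}\,]\le a^{-2}$. Hence $\mathbb E|Y-Y'|\le4/a$.

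**The mean.** The function $\theta$ is even and decreases in $|t|$. Since $\sigma\ge3$, we have $\theta(0)\ge1/2$. With $\varphi$ the density of $N(0,\sigma^2)$,

$$
\theta(0)-\theta(1)=\int_{h-1/2}^{h+1/2}\big(\varphi(y)-\varphi(y+1)\big)\,dy\ge\min_{\sigma/2\le y\le3\sigma/2}|\varphi'(y)|\ge\frac1{6\sigma^2}.
$$

The mean of $Y_j'$ is either zero or $\theta(b_j-f)\,\theta(b_{j+1}-f')$, so it never exceeds $\theta(0)^2$. It equals $\theta(0)^2$ if $p$ is correct on $W_j$ and both neighboring windows. It is at most $\theta(0)\theta(1)$ if $p$ is wrong on $W_j$. Only the two outer windows are omitted from the sum, so with $c=c(g,p)$,

$$
\frac{c-2}{12\sigma^2}\le\mathbb EY'\le3c.\tag{3}
$$

**The error.** The variables $Y_i'$ and $Y_j'$ are independent when $|i-j|\ge2$, so $\operatorname{Var}Y'\le3a/2$. Put $\Lambda=1+|Y-\mathbb EY'|/\sqrt a$. For $a\ge3$,

$$
\mathbb E\Lambda\le1+\sqrt{3/2}+4a^{-3/2}\le3.
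$$

Let $V=1+c/\sqrt a$. By (3),

$$
U\le\Lambda+\frac{3c}{\sqrt a}\le3\Lambda V,\qquad V\le3+12\sigma^2(U+\Lambda-2)\le12\sigma^2\Lambda U.
$$

Therefore $|\log(\sigma U)-\log V|\le\log(12\sigma\Lambda)$. By Jensen's inequality, this has expectation at most $\log(36\sigma)$. Using $\log(1+\sqrt a)\ge\frac12\log a$ and $n\ge30a$, we conclude that

$$
\mathbb E\,|\hat m-\mathrm{LogARM}(g,p)|\le\frac{2\log(36\sigma)}{\log a}+\frac1n\le\frac{2\log(40\sigma)}{\log a}.\qquad∎
$$
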